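# The Resolution Limit for Nearly Reflected Mixtures of Logistic Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of logistic regressions, opposite coefficient vectors cancel. Li, Zhang and Bing showed that a finite mixing distribution is nevertheless identifiable when its support is disjoint from its reflection through the origin. We ask how many observations this identification requires. The answer depends on the distance $\Delta$ between the support and its reflection, in an explicit metric determined by the design. For covariates in a ball, the metric is hyperbolic. We prove that the best constant in the denoising inequality, against arbitrary competing mixing distributions, is $\exp\{-\pi^2/(2\Delta)+O(\log^2\Delta)\}$ as $\Delta\to0$.

With $n$ observations there is a sharp threshold at $\Delta=\pi^2/\log n$. We determine exactly which limiting mixing distributions cannot be distinguished from the truth. Below the threshold, a positive fraction of the population, given by a law of cosines, may follow any symmetric distribution. The sieve nonparametric maximum likelihood estimator (NPMLE) with a slowly growing radius has the same threshold. It recovers the mixture at a polynomial rate above it and at best at a logarithmic rate below it.

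## 1 Introduction

Logistic regression models a binary response $Y$ given covariates $X\in\mathbb R^d$ by $\mathbb P(Y=1\mid X=x)=\sigma(x^\top\beta)$, where $\sigma(t)=1/(1+e^{-t})$. In preference learning, $X$ is the difference between the features of two alternatives and $\beta$ is the taste of the rater. If each observation has its own unobserved $\beta\sim G$, the regression function becomes
$$
p_G(x)=\int\sigma(x^\top\beta)\,dG(\beta)=\frac12+\frac12\int k_\beta(x)\,dG(\beta),\qquad k_\beta(x):=\tanh(x^\top\beta/2). \tag{1}
$$
We observe $n$ independent pairs $(X_i,Y_i)$ with covariate law $P_X$ and regression function $p^*=p_{G^*}$.

Since $k_{-\beta}=-k_\beta$, the function $p_G$ depends on $G$ only through $G-\check G$, where $\check G(A)=G(-A)$. A population split evenly between opposite tastes responds exactly like an indifferent one. In random-coefficient binary choice models, the analogous ambiguity is usually removed by assuming that the coefficients lie in a hemisphere (Ichimura and Thompson, 1998; Gautier and Kitamura, 2013).

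Li, Zhang and Bing (2026), henceforth LZB, study the sieve NPMLE
$$
\widehat G_r\in\operatorname*{argmax}_{G\in\mathcal P(\mathcal B_r)}\ \sum_{i=1}^n\big\{Y_i\log p_G(X_i)+(1-Y_i)\log(1-p_G(X_i))\big\}, \tag{2}
$$
where $\mathcal B_r=\{\beta:|\beta|\le r\}$. They prove that a finite $G^*$ with atoms $\beta_a$ is identifiable in $\mathcal P(\mathcal B_r)$ under the *reflection condition* $s_+:=\min_{a,b}|\beta_a+\beta_b|>0$. They also prove a denoising inequality: the $L_2(P_X)$ distance from $p_G$ to $p^*$ is at least a constant times a discrepancy between $G$ and $G^*$. The uniform convergence guarantees for their algorithm rest on this inequality. Its proof is by compactness and gives no value for the constant. A two-dimensional example shows that the constant can decay faster than every power of $s_+$.

For Gaussian and Poisson mixtures, the NPMLE on a compact parameter space recovers a finite mixing distribution at the optimal rate known for overparameterized finite mixtures (Zhang and Volgushev, 2026). In those models the mixing operator is injective. In (1) it is not, and identification comes from the constraint on total mass. The true mixture needs all of its mass to produce $p^*$, so none is left for a symmetric component. With finite data, however, a competitor only has to reproduce $p^*$ up to sampling error, and it may do so with less mass. The goal of this paper is to answer the resulting question: *how far must a mixture be from its own reflection for $n$ binary responses to determine it?*

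### 1.1 Contributions

**The exact denoising exponent.** Let $\mathcal X$ be the support of $P_X$. Define $\lambda_x(\beta)=\operatorname{arsinh}(x^\top\beta/\pi)$ and
$$
\rho(\beta,\beta')=\max_{x\in\mathcal X}|\lambda_x(\beta)-\lambda_x(\beta')|,\qquad
\Delta(G^*)=\min_{a,b}\rho(\beta_a,-\beta_b). \tag{3}
$$
Theorem 1 shows that the best denoising constant over all of $\mathcal P(\mathbb R^d)$ is $\exp\{-(1+o(1))\pi^2/(2\Delta)\}$. Both bounds hold for every mixture in the class considered, in every dimension. For a fixed sieve radius $r$, we determine the exponent within a factor $1-O(1/r)$.

**A law of cosines for the identified mass.** Suppose that two atoms with weights $w_a,w_b$ satisfy $\rho(\beta_a,-\beta_b)\sim t/\log n$ with $t\le\pi^2$. Theorem 2 shows that the mass which the data force to remain near them is asymptotically
$$
\{w_a^2+w_b^2-2w_aw_b\cos(t/\pi)\}^{1/2}.
$$
The rest of their mass can be redistributed in any symmetric way without detection.

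**The resolution of the NPMLE.** Theorem 3 shows that the NPMLE satisfies a reflection condition of its own. For any boundedly supported truth, its atoms in a fixed bounded set stay at distance at least $(\pi^2-o(1))/\log n$ from their reflections. It therefore misses a true atom below the threshold, whereas above the threshold it converges at a polynomial rate.

The closest methods come from super-resolution. Because the kernel is odd, the constraint that $G$ be a probability measure acts as a total variation constraint on a signed measure. Our passage from a dual certificate to a stability bound follows Candès and Fernandez-Granda (2013). Duval and Peyré (2015) and Tang (2015) use Bernstein-type inequalities to show that total variation minimization cannot resolve close spikes of opposite sign. Ferreira Da Costa and Chi (2020) study the separation needed for support stability of two spikes. Poon, Keriven and Peyré (2023) give sufficient separation conditions in a Fisher metric. In those works the critical separation is a property of the kernel. Here every positive separation suffices without noise, and the limit is set by the sample size.

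## 2 The denoising constant near reflection

### 2.1 Setting and the metric

We use the class of mixtures in LZB, but place no lower bound on $s_+$.

**Assumption 1.** The dimension $d$ and the positive constants $K_0,w_0,s_-,r_\beta,r_X,m_X$ are fixed.

(i) *(Mixing distribution.)* $G^*=\sum_{a=1}^{K^*}w_a\delta_{\beta_a}$, with $K^*\le K_0$, $w_a\ge w_0$ and $|\beta_a|\le r_\beta$. The atoms satisfy $|\beta_a-\beta_b|\ge s_-$ for $a\ne b$, and $\beta_a+\beta_b\neq0$ for all $a,b$.

(ii) *(Covariate distribution.)* $P_X$ is supported on a compact convex set $\mathcal X=-\mathcal X\supseteq\mathcal B_{r_X}$, on which it has a density bounded below by $m_X$.

Symmetry of $\mathcal X$ is automatic for pairwise comparisons presented in random order. We fix $r_0>r_\beta$ and consider radii $r\in[r_0,\infty]$, with $\mathcal B_\infty=\mathbb R^d$. Unless indicated otherwise, $C,c>0$ depend only on $\mathcal X$, $r_0$ and the constants above. For functions of $x$, $\|\cdot\|$ is the $L_2(P_X)$ norm and $\|\cdot\|_\infty$ is the supremum over $\mathcal X$.

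The function $\rho$ is a reflection-invariant metric, equivalent to the Euclidean metric on bounded sets. It is an analogue of the Dubiner distance of polynomial approximation, with arsinh in place of arccos; see Bos, Levenberg and Waldron (2008). If $\mathcal X=\mathcal B_R$, $u=R\beta/\pi$ and $u'=R\beta'/\pi$, then Appendix B.1 shows that
$$
\cosh\rho(\beta,\beta')=\sqrt{(1+|u|^2)(1+|u'|^2)}-u^\top u'. \tag{4}
$$
This is the distance in the hyperboloid model of hyperbolic space.

### 2.2 The exact exponent

For a finite signed measure $\nu$ on $\mathbb R^d$, let
$$
\|\nu\|_{-2}=\sup\Big\{\int\varphi\,d\nu:\|\varphi\|_{C^2}\le1\Big\},\qquad \|\varphi\|_{C^2}=\sum_{j=0}^2\sup_{\mathbb R^d}|\nabla^j\varphi|.
$$
Put $D(G,G^*)=\|G-G^*\|_{-2}$. The best denoising constant is
$$
c_r(G^*)=\inf_{G\in\mathcal P(\mathcal B_r),\ G\ne G^*}\frac{\|p_G-p^*\|}{D(G,G^*)}. \tag{5}
$$
Finally, let $L_r=\operatorname{arsinh}(r_Xr/\pi)-\operatorname{arsinh}(r_Xr_\beta/\pi)$. The number $\operatorname{sech}L_r$ is less than one, is $O(1/r)$, and vanishes at $r=\infty$.

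**Theorem 1.** *Under Assumption 1, write $\Delta=\Delta(G^*)$. For every $r\in[r_0,\infty]$,*
$$
(1-\operatorname{sech}L_r)\frac{\pi^2}{2\Delta}-C\log\Big(e+\frac1\Delta\Big)
\ \le\ \log\frac1{c_r(G^*)}\ \le\
\frac{\pi^2}{2\Delta}+C\log^2\Big(e+\frac1\Delta\Big). \tag{6}
$$

The proof is in Appendix C. The leading terms agree whenever $r\to\infty$, however slowly. We do not determine the exact leading constant at a fixed finite radius.

**Remark 1** (Comparison with the bound of LZB). LZB use a discrepancy $\mathfrak a(G,G^*)$ built from local masses and moments. Their Appendix E.2 shows that $D\le\mathfrak a$. It also writes each term of $\mathfrak a$ as the integral against $G-G^*$ of a function with $C^2$ norm $O(s_+^{-2})$. Hence $\mathfrak a\le Cs_+^{-2}D$, and (6) holds for either discrepancy.

Their design assumption is weaker than ours: the support lies in one ball and the density is bounded below on a smaller one. The right inequality in (6) uses only the density bound, and the left uses only the support. Applying each with the appropriate ball shows that, under their assumptions, the constant is $\exp\{-\Theta(1/s_+)\}$ as $s_+\to0$.

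### 2.3 Discussion of the proof techniques for Theorem 1

The poles of the sigmoid confine the complex extension of $\lambda_x$ to a strip of half-width $\pi/2$. An oscillation of frequency $\tau$ in this coordinate is therefore attenuated in $p_G$ by about $e^{-\pi\tau/2}$. To certify that $G^*$ uses all its mass, we need an odd function that is bounded by one and equals one at the atoms. It must fall from $1$ to $-1$ over distance $\Delta$, which requires $\tau=\pi/\Delta$. These two facts account for the exponent in (6).

For the right inequality, we write the certificate explicitly and represent it by Cauchy kernels. Möbius inversion converts these into sigmoids. Such inversion was used for related kernels in physics by Chen (1990). Since competitors may have unbounded support, the inversion must be truncated with an error that is uniform on $\mathbb R^d$. We do this with the prime number theorem, which produces the $\log^2$ term.

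For the left inequality, we join $\beta_a$ to $-\beta_b$ by a hyperbola along which all the sigmoids extend to the same strip. It plays the role of the complex ellipses of Lundin (1985). An interpolation formula of the classical type behind Bernstein's inequality (Boas, 1954, Chapter 11) then replaces the two atoms by atoms of smaller total mass.

## 3 The statistical resolution limit

### 3.1 Which mixing distributions can be excluded

Let $G_n^*=\sum_{a=1}^{K^*}w_{a,n}\delta_{\beta_{a,n}}$ satisfy Assumption 1, with $w_{a,n}\to w_a$ and $\beta_{a,n}\to\beta_a$. Write $G_\infty=\sum_aw_a\delta_{\beta_a}$. Call $\{a,b\}$ a *colliding pair* if $\beta_a+\beta_b=0$, allowing $a=b$. Distinct colliding pairs are disjoint. For each of them, assume that
$$
\rho(\beta_{a,n},-\beta_{b,n})\log n\to t_{ab}\in[0,\infty],\qquad\text{and set}\quad\theta_{ab}=\min\{t_{ab}/\pi,\pi\}.
$$
Every sequence satisfying Assumption 1 has a subsequence of this form. Let $\mathcal I$ consist of all $G\in\mathcal P(\mathbb R^d)$ such that $G-\check G=G_\infty-\check G_\infty$ and, for every colliding pair,
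$$
G(\{\beta_a\})+G(\{\beta_b\})\ \ge\ \big(w_a^2+w_b^2-2w_aw_b\cos\theta_{ab}\big)^{1/2}. \tag{7}
$$
Write $\mathbb P_G^n$ for the law of the sample under $G$, $\mathrm{TV}\in[0,1]$ for total variation distance, and $\Rightarrow$ for weak convergence.

**Theorem 2.** *Let $G\in\mathcal P(\mathbb R^d)$.*

*(i) If $G\in\mathcal I$, there are $G_n\Rightarrow G$ with $\mathrm{TV}(\mathbb P^n_{G_n},\mathbb P^n_{G_n^*})\to0$.*

*(ii) If $G\notin\mathcal I$, then $\mathrm{TV}(\mathbb P^n_{G_n},\mathbb P^n_{G_n^*})\to1$ for every sequence $G_n\Rightarrow G$.*

*Moreover, $\mathcal I=\{G_\infty\}$ if and only if every $t_{ab}$ is at least $\pi^2$.*

The proof is in Appendix D. By (i), a confidence set with uniform coverage over all mixing distributions cannot shrink to a point below the threshold. The theorem is informative even for ordinary logistic regression, where $\Delta(\delta_\beta)=2\operatorname{arsinh}(\max_x|x^\top\beta|/\pi)$.

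**Corollary 1.** *Suppose that $G_n^*=\delta_{\beta_n}$ with $\beta_n\ne0$ and $(\log n)\max_{x\in\mathcal X}|x^\top\beta_n|\to s<\infty$. Then $\mathcal I$ consists of the symmetric distributions with*
$$
G(\{0\})\ge\sin\min\{s/\pi^2,\ \pi/2\}.
$$

Thus homogeneity of a population can be verified when the largest logit exceeds $\pi^3/(2\log n)$, and not below that level, to leading order. If homogeneity is assumed, the same coefficient can be estimated with error $O_{\mathbb P}(n^{-1/2})$.

### 3.2 Resolution of the sieve NPMLE

Let $r_n\to\infty$ with $\log r_n=o(\log n)$, and let $\widehat G$ be any maximizer in (2) with $r=r_n$. This includes the radii that LZB choose for exponential tails.

**Theorem 3.** *Under Assumption 1(ii), each of the following holds with probability tending to one.*

*(i) Let $G_n^*\in\mathcal P(\mathcal B_{r_\beta})$ be arbitrary, and fix $R<\infty$ and $0<t<\pi^2$. Then*
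$$
\rho(\beta,-\beta')>t/\log n\qquad\text{for all }\beta,\beta'\in\operatorname{supp}\widehat G\cap\mathcal B_R .
$$

*(ii) If $G_n^*$ satisfies Assumption 1(i) and $\Delta(G_n^*)\log n\to t\in(\pi^2,\infty]$, then*
$$
D(\widehat G,G_n^*)\le n^{-(1-\pi^2/t)/2+o(1)}.
$$

*(iii) If $G_n^*$ satisfies Assumption 1(i) and $\Delta(G_n^*)\log n\to t<\pi^2$, then some true atom has no support point of $\widehat G$ within distance $c/\log n$, and $D(\widehat G,G_n^*)\ge c'/\log^2n$. Here $c,c'>0$ may depend on $t$.*

The proof is in Appendix E. The following table summarizes the two regimes, with $t=\lim\Delta(G_n^*)\log n$.

| | $t<\pi^2$ | $t>\pi^2$ |
|---|---|---|
| Limits that no test excludes | infinitely many | only $G_\infty$ |
| Error $D(\widehat G,G_n^*)$ | $\gtrsim(\log n)^{-2}$ | $\le n^{-(1-\pi^2/t)/2+o(1)}$ |
| Error of $p_{\widehat G}$ in $L_2(P_X)$ (LZB) | $\le n^{-1/2+o(1)}$ | $\le n^{-1/2+o(1)}$ |

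### 3.3 Proof techniques of Theorems 2 and 3

A frequency $\tau$ is visible when $e^{-\pi\tau/2}$ exceeds $n^{-1/2}$, that is, when $\tau<\pi^{-1}\log n$. Theorem 2 uses a test function just below this frequency and the interpolation formula just above it.

For Theorem 3, the atoms of $\widehat G$ maximize an odd potential $g$, whose complex extension has size at most $n^{1/2+o(1)}$. The main step is to show that its real maximum is at least $n^{-\epsilon}$ for every $\epsilon>0$. For this we construct a direction in which the model is slightly too thin to absorb the noise. The interpolation formula then limits how quickly $g$ can pass from its maximum to its minimum.

## References

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bos, L., Levenberg, N. and Waldron, S. (2008). Pseudometrics, distances and multivariate polynomial inequalities. *J. Approx. Theory* 153.

Candès, E. J. and Fernandez-Granda, C. (2013). Super-resolution from noisy data. *J. Fourier Anal. Appl.* 19.

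Chen, N.-X. (1990). Modified Möbius inverse formula and its applications in physics. *Phys. Rev. Lett.* 64.

Duval, V. and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15.

Ferreira Da Costa, M. and Chi, Y. (2020). On the stable resolution limit of total variation regularization for spike deconvolution. *IEEE Trans. Inform. Theory* 66.

Gautier, E. and Kitamura, Y. (2013). Nonparametric estimation in random coefficients binary choice models. *Econometrica* 81.

Helgason, S. (1999). *The Radon Transform*, 2nd ed. Birkhäuser.

Ichimura, H. and Thompson, T. S. (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *J. Econometrics* 86.

Li, M., Zhang, P. and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

Lundin, M. (1985). The extremal PSH for the complement of convex, symmetric subsets of $\mathbb R^N$. *Michigan Math. J.* 32.

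Montgomery, H. L. and Vaughan, R. C. (2007). *Multiplicative Number Theory I*. Cambridge University Press.

Poon, C., Keriven, N. and Peyré, G. (2023). The geometry of off-the-grid compressed sensing. *Found. Comput. Math.* 23.

Stein, E. M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.

Tang, G. (2015). Resolution limits for atomic decompositions via Markov–Bernstein type inequalities. *Proc. SampTA*.

Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. *J. Approx. Theory* 11.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

---

# Appendix

Appendices A and B develop the two tools used throughout. Appendices C, D and E prove Theorems 1, 2 and 3. For a finite signed measure $\nu$, write $q_\nu=\int k_\beta\,d\nu(\beta)$, so that $q_{G-G'}=2(p_G-p_{G'})$. Write $\|\nu\|_{\rm TV}$ for the total mass of $|\nu|$, and note that $\|\nu\|_{-2}\le\|\nu\|_{\rm TV}$.

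## A Recovering integrals from the regression function

### A.1 Admissible functions

Put $m=d+3$. For a unit vector $u$, let
$$
R_u=\max_{x\in\mathcal X}x^\top u,\qquad \mathbb C_u=\mathbb C\setminus\{it:t\in\mathbb R,\ |t|\ge\pi/R_u\}.
$$
A real analytic function $\phi$ on $\mathbb R^d$ is *$(N,T)$-admissible* if:

(a) for every unit $u$, the map $z\mapsto\phi(zu)$ extends holomorphically to $\mathbb C_u$, with $|\phi(zu)|\le N(1+|z|)^{-m}$;

(b) $|\nabla^j\phi(\beta)|\le T(1+|\beta|)^{-m}$ for all $\beta\in\mathbb R^d$ and $0\le j\le3$.

We build such functions from two families. The principal branch of arsinh maps $\mathbb C\setminus\pm i[1,\infty)$ into the strip $|\Im\zeta|<\pi/2$. Hence, for $x\in\mathcal X$, $\tau>0$ and $\alpha\in\mathbb R$, the *wave* $\cos(\tau\lambda_x+\alpha)$ extends to every $\mathbb C_u$ with modulus at most $e^{\pi\tau/2}$. Its real derivatives of order $j\le3$ are bounded by $C(1+\tau)^j$.

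With $\mathbf e_i$ the coordinate vectors, define the *bump* at $v\in\mathbb R^d$ by
$$
\psi_v(\beta)=\prod_{i=1}^d\operatorname{sech}^{2(m+1)}\frac{\lambda_{r_X\mathbf e_i}(\beta)-\lambda_{r_X\mathbf e_i}(v)}2 .
$$
For $|\Im\zeta|\le\pi/2$,
$$
|\operatorname{sech}^2(\zeta/2)|=\frac2{\cosh\Re\zeta+\cos\Im\zeta}\le4e^{-|\Re\zeta|}\le\frac8{1+|\sinh\zeta|}. \tag{8}
$$
Also $\prod_i(1+|zu_i|)\ge1+|z|$, and the real derivatives of $\log\psi_v$ are bounded. Therefore, uniformly for $v$ in a bounded set,
$$
|\psi_v(zu)|\le C(1+|z|)^{-m-1},\qquad|\nabla^j\psi_v|\le C\psi_v\ \ (j\le3),\qquad1-\psi_v(\beta)\ge c\min\{1,|\beta-v|^2\}. \tag{9}
$$
The extra power of decay allows multiplication by an affine function.

### A.2 A transfer inequality

**Proposition 1.** *Let $\phi$ be odd and $(N,T)$-admissible, and let $0<\eta\le1/3$. Every finite signed measure $\nu$ on $\mathbb R^d$ satisfies*
$$
\Big|\int\phi\,d\nu\Big|\le CT\eta\,\|\nu\|_{-2}+Ne^{C\log^2\eta}\,\|q_\nu\|. \tag{10}
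$$

We use three classical facts.

* *Paley–Wiener theorem.* An entire function of exponential type on $\mathbb C^d$ that is square integrable on $\mathbb R^d$ is the Fourier transform of a compactly supported function (Stein and Weiss, 1971, Section III.4).
* *Support theorem.* Let $d\ge2$. A continuous, compactly supported function that integrates to zero on every hyperplane missing a compact convex set vanishes outside that set (Helgason, 1999, Section I.2).
* *Prime number theorem.* The Möbius function satisfies $\mathcal M(t):=\sum_{j\le t}\mu(j)/j=O(e^{-c\sqrt{\log t}})$ for $t\ge1$ (Montgomery and Vaughan, 2007, Section 6.2).

*Proof.* Let $\omega$ be a smooth probability density supported in $[1-\eta,1]$, with $|\omega^{(j)}|\le C\eta^{-j-1}$ for $j\le m$. Set $\bar\phi(\beta)=\int\omega(s)\phi(s\beta)\,ds$. By (b), $\|\bar\phi-\phi\|_{C^2}\le CT\eta$, and $\bar\phi$ satisfies (b) with $CT$ in place of $T$. It suffices to bound $\int\bar\phi\,d\nu$.

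*Step 1: Cauchy kernels.* Put $\kappa(y)=4y/(y^2+\pi^2)$. We show that some continuous $f$ satisfies
$$
\bar\phi(\beta)=\int_{\mathcal X}f(x)\kappa(x^\top\beta)\,dx,\qquad\sup|f|\le CN\eta^{-m}. \tag{11}
$$

Fix a unit vector $u$. The function $H(\zeta)=\pi\phi(i\pi u/\zeta)/(4i\zeta)$ is even, is holomorphic off $[-R_u,R_u]$, and vanishes at infinity. By (a), $|H(\zeta)|\le N|\zeta|^{m-1}$. Thus $H$ is bounded and has boundary values almost everywhere from both half-planes. Shrinking a contour onto the segment gives
$$
H(\zeta)=\int\frac{g_u(t)}{\zeta-t}\,dt,\qquad g_u(t)=\frac{H(t-i0)-H(t+i0)}{2\pi i}.
$$
Here $g_u$ is odd, is supported in $[-R_u,R_u]$, and satisfies $|g_u(t)|\le N|t|^{m-1}$. Since
$$
\kappa(i\pi t/\zeta)=\frac{2i\zeta}\pi\Big(\frac1{\zeta-t}-\frac1{\zeta+t}\Big),
$$
we obtain $\phi(zu)=\int g_u(t)\kappa(tz)\,dt$.

Consequently $\bar\phi(zu)=\int\bar g_u(t)\kappa(tz)\,dt$, where $\bar g_u$ is odd and $\bar g_u(t)=\int_0^\infty\omega(t/s)g_u(s)\,ds/s$ for $t>0$. The function $\bar g_u$ is supported in $[-R_u,R_u]$, and $|\bar g_u^{(j)}(t)|\le CN\eta^{-j-1}|t|^{m-1-j}$ for $t\ne0$ and $j\le d+1$. Thus $\bar g_u\in C^{d+1}(\mathbb R)$, and its Fourier transform at $s$ is bounded by $CN\eta^{-m}(1+|s|)^{-d-1}$.

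Near zero, write $\kappa(y)=\sum_{j\text{ odd}}\kappa_jy^j$, where $|\kappa_j|=4\pi^{-j-1}$, and expand $\bar\phi=\sum_{j\text{ odd}}\bar\phi_j$ in homogeneous polynomials. Comparing coefficients gives $\int t^j\bar g_u(t)\,dt=\bar\phi_j(u)/\kappa_j$ for odd $j$. The even moments vanish. By analyticity, $|\bar\phi_j(\xi)|\le A^{j+1}|\xi|^j$ on $\mathbb C^d$ for some $A<\infty$. Hence
$$
E(\xi)=\sum_{j\text{ odd}}\frac{(-i)^j\bar\phi_j(\xi)}{\kappa_j\,j!}
$$
is entire of exponential type, and $E(su)=\int\bar g_u(t)e^{-ist}\,dt$.

It follows that $|E(\xi)|\le CN\eta^{-m}(1+|\xi|)^{-d-1}$ on $\mathbb R^d$. By the Paley–Wiener theorem and Fourier inversion, $E$ is the transform of a continuous, compactly supported $f$ with $|f|\le CN\eta^{-m}$. The image of $f(x)\,dx$ under $x\mapsto x^\top u$ is $\bar g_u(t)\,dt$, since the two have the same Fourier transform. The support theorem shows that $f$ vanishes outside $\mathcal X$; for $d=1$ this is immediate. This proves (11).

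*Step 2: Möbius inversion.* All sums over odd indices now run over positive integers. The partial fraction expansion $\tanh(y/2)=\sum_{l\text{ odd}}l^{-1}\kappa(y/l)$ gives
$$
\Phi(\beta):=\int_{\mathcal X}f(x)k_\beta(x)\,dx=\sum_{l\text{ odd}}\frac{\bar\phi(\beta/l)}l,
\qquad\text{hence}\qquad
\bar\phi(\beta)=\sum_{j\text{ odd}}\frac{\mu(j)}j\Phi(\beta/j).
$$
The inversion is justified by absolute convergence of the double series, because $|\bar\phi(\beta)|\le CT|\beta|$.

Split the last sum as $\phi_J+\mathcal R_J$, where $\phi_J$ contains the terms with $j\le J$. Since $k_{\beta/j}(x)=k_\beta(x/j)$ and $\mathcal X/j\subseteq\mathcal X$, the density bound gives
$$
\Big|\int\phi_J\,d\nu\Big|\le\sup|f|\sum_{j\le J}\frac1j\int_{\mathcal X}|q_\nu(x/j)|\,dx\le CN\eta^{-m}J^d\|q_\nu\|.
$$

*Step 3: The remainder.* The first two derivatives of $\Phi$ are bounded by $CT$, so those of $\mathcal R_J$ are bounded by $CT/J$.

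To bound $\mathcal R_J$ itself, fix a unit $u$, and put $F(s)=\bar\phi(su)$ and $U(y)=y^{-2}F'(1/y)$. Then
$$
\frac d{ds}\Phi(su)=s^{-2}\sum_{l\text{ odd}}U(l/s).
$$
We have $\int_0^\infty U=F(\infty)-F(0)=0$. The total variation of $U$ equals that of $s^2F'(s)$, which is at most $CT$ because $m\ge4$. The quantity $(2/s)\sum_{l\text{ odd}}U(l/s)$ is a midpoint sum with mesh $2/s$, so it differs from $\int_0^\infty U$ by at most $(2/s)CT$. Therefore $|\frac d{ds}\Phi(su)|\le CT\min\{1,s^{-2}\}$. Thus $\Phi$ has variation at most $CT$ along every ray, and $\Phi(0)=0$.

The sum of $\mu(j)/j$ over odd $j\le t$ equals $\sum_{i\ge0}2^{-i}\mathcal M(t/2^i)$, so it is also $O(e^{-c\sqrt{\log t}})$. Summation by parts gives $\sup|\mathcal R_J|\le CTe^{-c\sqrt{\log J}}$. Taking $J=\lceil\exp(C\log^2\eta)\rceil$ with $C$ large makes $\|\mathcal R_J\|_{C^2}\le CT\eta$. Together with Step 2, this proves (10). ∎

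## B Replacing a pair of atoms

### B.1 Hyperbolas

**Lemma 1.** *Let $\beta\ne\beta'$ lie in $\mathcal B_R$. Put $h=\rho(\beta,\beta')/2$ and*
$$
\gamma(z)=\frac{\beta+\beta'}{2\cosh h}\cosh z+\frac{\beta-\beta'}{2\sinh h}\sinh z,
$$
*so that $\gamma(h)=\beta$ and $\gamma(-h)=\beta'$.*

*(a) For real $t,t'$, we have $\rho(\gamma(t),\gamma(t'))\le|t-t'|$ and*
$$
\operatorname{arsinh}(r_X|\gamma(t)|/\pi)\le\operatorname{arsinh}(r_XR/\pi)+|t|.
$$
*For complex $z$, $|\gamma(z)|\le C_Re^{|\Re z|}$.*

*(b) For $x\in\mathcal X$, the function $z\mapsto k_{\gamma(z)}(x)$ is holomorphic on $|\Im z|<\pi/2$. It is bounded by $C\cos^{-4}y$ on $|\Im z|\le y<\pi/2$.*

*Proof.* Fix $x\in\mathcal X$. Put $v(z)=x^\top\gamma(z)/\pi$, $v_\pm=v(\pm h)$ and $\Delta=2h$. The inequality $|\operatorname{arsinh}v_+-\operatorname{arsinh}v_-|\le\Delta$ reads $\sqrt{(1+v_+^2)(1+v_-^2)}\le\cosh\Delta+v_+v_-$. Squaring gives
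$$
v_+^2+v_-^2-2v_+v_-\cosh\Delta\le\sinh^2\Delta, \tag{12}
$$
with equality when $x$ attains the maximum in (3).

Since $v''=v$, the function $v'^2-v^2$ is constant. Evaluation at zero shows that it equals the left side of (12) divided by the right side. Hence $v'^2\le1+v^2$ on $\mathbb R$, and $\lambda_x\circ\gamma$ is 1-Lipschitz. Part (a) follows from this and $|\gamma(0)|\le R$, on taking $x$ of length $r_X$ parallel to $\gamma(t)$ or to $\gamma'(0)$.

For (b), write $v(t+is)=v(t)\cos s+iv'(t)\sin s$ with $|s|\le y$. If $|v(t)|\ge\cos y$, the real part has modulus at least $\cos^2y$. Otherwise the squared imaginary part is at most $(1+\cos^2y)\sin^2y=1-\cos^4y$. In both cases $v(t+is)$ is at distance at least $\frac12\cos^4y$ from the odd multiples of $i$. These are the poles of $\tanh(\pi v/2)$, which is at most $C(1+1/\delta)$ in modulus at distance $\delta$ from them. ∎

To verify (4), let $\mathcal X$ be a ball and $\beta\ne\beta'$. By (12) and its equality case, $\sinh^2\Delta$ is the largest eigenvalue of $uu^\top+u'u'^\top-\cosh\Delta\,(uu'^\top+u'u^\top)$. The characteristic equation reduces to $(1+|u|^2)(1+|u'|^2)=(\cosh\Delta+u^\top u')^2$. Its only positive solution for $\cosh\Delta$ is (4).

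### B.2 An interpolation formula

**Lemma 2.** *Let $0<\Delta\le1/2$, $h=\Delta/2$ and $w,w'\in(0,1]$. Let $\tau\ge1$ satisfy $\theta:=\tau\Delta<\pi$, and let $1\le y<\pi/2$ and $0<L\le\infty$. There is a signed measure $\xi$ on $[-L,L]\cap\mathbb R$ with the following properties.*

*(a) $\|\xi\|_{\rm TV}\le|we^{i\theta}-w'|$, with equality if $L=\infty$.*

*(b) $|\xi|(\{|t|>s\})\le C\Delta/s^2$ for $\Delta\le s\le1$.*

*(c) If $F$ is holomorphic near the strip $|\Im z|\le y$ and bounded by $N$ on it, then*
$$
\Big|wF(h)-w'F(-h)-\int F\,d\xi\Big|\le CNe^{-\tau y(1-\operatorname{sech}L)}. \tag{13}
$$

*Proof.* By continuity, there is $\alpha$ with $|\alpha|<(\pi-\theta)/2$ such that
$$
A:=w\cos(\alpha+\theta/2)=w'\cos(\alpha-\theta/2)\in(0,1].
$$
The zeros $t_j=\{(j+\frac12)\pi-\alpha\}/\tau$, $j\in\mathbb Z$, of $\cos(\tau z+\alpha)$ satisfy $|t_j|>h$. Put $c_j=A\Delta/\{\tau(t_j^2-h^2)\}>0$.

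Integrate
$$
\frac{A\Delta F(z)}{(z^2-h^2)\cos(\tau z+\alpha)}
$$
around long rectangles in the strip. Place their vertical sides where $\Re(\tau z+\alpha)\in\pi\mathbb Z$, so that these sides contribute nothing in the limit. On each horizontal line, the cosine has modulus at least $\sinh\tau y$, and $\int|z^2-h^2|^{-1}|dz|\le\pi/y$. The residue theorem gives
$$
\Big|wF(h)-w'F(-h)-\sum_j(-1)^jc_jF(t_j)\Big|\le\frac{\Delta N}{y\sinh\tau y}. \tag{14}
$$
This calculation is valid for every $y>0$. Take $F(z)=\sin(\tau z+\alpha)$ and $N=\cosh\tau y$, and let $y\to\infty$. We obtain
$$
\sum_jc_j=\Im\big\{e^{i(\alpha-\theta/2)}(we^{i\theta}-w')\big\}=|we^{i\theta}-w'|,
$$
because the real part of the expression in braces vanishes by the choice of $\alpha$.

Now put $b=\tau y\operatorname{sech}L$ and $V(z)=\exp\{b(\cosh h-\cosh z)\}$. Define
$$
\xi=\sum_{|t_j|\le L}(-1)^jc_jV(t_j)\,\delta_{t_j}.
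$$
Since $0<V(t_j)\le1$, and $V\equiv1$ if $L=\infty$, part (a) holds. Part (b) follows from the formula for $c_j$ and the spacing $\pi/\tau$ of the nodes.

We have $V(\pm h)=1$ and $b(\cosh h-1)\le C\tau\Delta^2\le C$. As $\Re\cosh z\ge0$ on the strip, $|V|\le Ce^b$ there. For real $|t|>L$, $V(t)\le Ce^{b-\tau y}$. Applying (14) to $FV$ and discarding the nodes outside $[-L,L]$ proves (13). ∎

### B.3 The replacement

Consider atoms $\beta_a,\beta_b$ of $G^*$ with $\Delta=\rho(\beta_a,-\beta_b)\le1/2$. Take $(w,w')=(w_a,w_b)$ if $a\ne b$, and $(w,w')=(w_a/2,w_a/2)$ if $a=b$. Let $\gamma$ be the curve of Lemma 1 for $(\beta_a,-\beta_b)$, and let $\xi=\xi^+-\xi^-$ come from Lemma 2.

Let $\widetilde\xi$ be the image of $\xi^+$ under $\gamma$ plus the image of $\xi^-$ under $-\gamma$. This is a nonnegative measure of mass $\|\xi\|_{\rm TV}$. If $L=L_r$, it is supported in $\mathcal B_r$ by Lemma 1(a). Since the kernel is odd, Lemma 1(b) and (13) give
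$$
\|wk_{\beta_a}+w'k_{\beta_b}-q_{\widetilde\xi}\|_\infty\le C\cos^{-4}y\ e^{-\tau y(1-\operatorname{sech}L)}. \tag{15}
$$
*Replacing the pair* will mean replacing $w\delta_{\beta_a}+w'\delta_{\beta_b}$ by $\widetilde\xi$.

## C Proof of Theorem 1

### C.1 The right inequality

Since $c_r\ge c_\infty$, it suffices to take $r=\infty$. For $v\ne v'$, choose $x$ attaining $\rho(v,v')$ and set
$$
A_{v,v'}(\beta)=\frac12+\frac12\cos\Big(\pi\,\frac{\lambda_x(\beta)-\lambda_x(v)}{\rho(v,v')}\Big).
$$
This function takes values in $[0,1]$, equals one at $v$, and vanishes at $v'$. Its extensions to the sets $\mathbb C_u$ are bounded by $\exp\{\pi^2/(2\rho(v,v'))\}$. Define
$$
B_a=\psi_{\beta_a}\prod_{b\ne a}A_{\beta_a,\beta_b},\qquad
\chi_a=B_a\prod_{b<a}(1-B_b)\prod_{b=1}^{K^*}A_{\beta_a,-\beta_b}.
$$
Let $S=\operatorname{supp}G^*$. Then $0\le\chi_a\le1$, $\chi_a(\beta_a)=1$, and $\chi_a$ vanishes at the other points of $S\cup(-S)$. All these points are extrema, so $\nabla\chi_a=0$ on $S\cup(-S)$.

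For $\|\varphi\|_{C^2}\le1$, put
$$
\Psi_\varphi(\beta)=\sum_a\chi_a(\beta)\{\varphi(\beta_a)+\nabla\varphi(\beta_a)^\top(\beta-\beta_a)\},\qquad
\phi_\varphi(\beta)=\Psi_\varphi(\beta)-\Psi_\varphi(-\beta).
$$
Distinct atoms are at $\rho$-distance at least some $c_0>0$. For each $a$, at most one $b$ therefore has $\rho(\beta_a,-\beta_b)<c_0/2$. Hence all but at most one of the waves in $\chi_a$ have bounded frequency, and the remaining one has frequency at most $\pi/\Delta$. By (9), $\phi_\varphi$ is $(N,T)$-admissible with
$$
N=Ce^{\pi^2/(2\Delta)},\qquad T=C(1+1/\Delta)^3\ge1.
$$

Write $d_S(\beta)=\min\{1,\operatorname{dist}(\beta,S)\}$. By (9) and the separation of the atoms,
$$
1-\sum_a\chi_a\ge\prod_a(1-B_a)\ge\prod_a(1-\psi_{\beta_a})\ge c\,d_S^2.
$$
The function $\phi_1$ obtained from $\varphi\equiv1$ thus satisfies
$$
|\phi_1|\le1,\qquad\phi_1=1\text{ on }S,\qquad1-\phi_1\ge c\,d_S^2. \tag{16}
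$$

The difference $\varphi-\phi_\varphi$ vanishes on $S$ together with its gradient. Hence $|\varphi-\phi_\varphi|\le CT\,d_S^2\le CT(1-\phi_1)$. Let $G\in\mathcal P(\mathbb R^d)$ and $\nu=G-G^*$. Since $\int(1-\phi_1)\,dG=-\int\phi_1\,d\nu$, Proposition 1 gives
$$
\Big|\int\varphi\,d\nu\Big|\le\Big|\int\phi_\varphi\,d\nu\Big|+CT\Big|\int\phi_1\,d\nu\Big|
\le CT^2\eta\,D(G,G^*)+CTNe^{C\log^2\eta}\|q_\nu\|.
$$
Take the supremum over $\varphi$. Choosing $\eta=c/T^2$ with $c$ small absorbs the first term and proves the right inequality in (6).

### C.2 The left inequality

The functions $\beta\mapsto k_\beta(x)$ have bounded $C^2$ norms, so $c_r\le C$. This settles the case $\Delta>1/2$.

Otherwise, replace a pair attaining $\Delta(G^*)$, using $\tau=\pi/\Delta-1$, $y=\pi/2-\Delta$ and $L=L_r$. Then $\theta=\pi-\Delta$, and the total mass decreases by
$$
M\ge w+w'-|we^{i\theta}-w'|\ge\frac{ww'(1-\cos\Delta)}{w+w'}\ge c\Delta^2.
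$$
Restore it by adding $M(\delta_v+\delta_{-v})/2$, where $|v|=r_0$. This addition has zero transform. By (15), the resulting $G\in\mathcal P(\mathcal B_r)$ satisfies
$$
G(\{v\})\ge c\Delta^2,\qquad
\|p_G-p^*\|_\infty\le C\Delta^{-4}\exp\Big\{-(1-\operatorname{sech}L_r)\frac{\pi^2}{2\Delta}\Big\}. \tag{17}
$$
Testing with a smooth nonnegative function that is positive at $v$ and vanishes on $\mathcal B_{r_\beta}$ gives $D(G,G^*)\ge c\Delta^2$. Substitution in (5) completes the proof. ∎

## D Proof of Theorem 2

### D.1 Proof of (i) and of the last assertion

For large $n$, replace each colliding pair of $G_n^*$ with $t_{ab}<\pi^2$, using
$$
\tau=(\log n+\sqrt{\log n})/\pi,\qquad y=\pi/2-1/\log n,\qquad L=\infty.
$$
This is permitted because $\theta\to\theta_{ab}<\pi$. Call the resulting subprobability measure $G_n^\circ$. By (15),
$$
\|q_{G_n^\circ-G_n^*}\|_\infty\le C(\log n)^4n^{-1/2}e^{-\sqrt{\log n}/2}=o(n^{-1/2}).
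$$

By Lemmas 1(a) and 2(b), the images of $\xi^+$ and $\xi^-$ concentrate at $\beta_a$ and $-\beta_a$, respectively. Lemma 2(a) gives the sum of their masses. Taking $F\equiv1$ in (13) shows that the difference of their masses is $w-w'+o(1)$. Hence $G_n^\circ\Rightarrow G^\circ$, where $G^\circ$ is supported on the atoms of $G_\infty$, satisfies $G^\circ-\check G^\circ=G_\infty-\check G_\infty$, and attains equality in every constraint (7).

Let $G\in\mathcal I$. The measure $H=G-G^\circ$ is symmetric, and it is nonnegative away from the atoms of $G_\infty$. At an atom in no colliding pair, $H(\{\beta_a\})=H(\{-\beta_a\})\ge0$. At a colliding pair, $2H(\{\beta_a\})=H(\{\beta_a\})+H(\{\beta_b\})\ge0$ by (7). Thus $H\ge0$.

Conversely, adding any symmetric nonnegative measure of mass $1-G^\circ(\mathbb R^d)$ to $G^\circ$ gives an element of $\mathcal I$. This mass vanishes exactly when every $t_{ab}\ge\pi^2$, which proves the last assertion.

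Let $\bar H$ be $H$ normalized to mass one, or $\delta_0$ if $H=0$. Put $G_n=G_n^\circ+\{1-G_n^\circ(\mathbb R^d)\}\bar H$. Then $G_n\Rightarrow G$ and $\|p_{G_n}-p_{G_n^*}\|_\infty=o(n^{-1/2})$. Since $p_{G_n^*}$ is bounded away from zero and one, the Kullback–Leibler divergence of $\mathbb P^n_{G_n}$ from $\mathbb P^n_{G_n^*}$ is at most $Cn\|p_{G_n}-p_{G_n^*}\|^2\to0$. Pinsker's inequality proves (i).

### D.2 Proof of (ii)

Suppose that $G_n\Rightarrow G$ and that the total variation distance stays bounded away from one along a subsequence. We show that $G\in\mathcal I$.

Along this subsequence, the Hellinger affinity of the product laws is bounded away from zero. The squared Hellinger distance for one observation is therefore $O(1/n)$, and $\|q_{G_n-G_n^*}\|=O(n^{-1/2})$. Fix $\epsilon\in(0,1/2)$. Proposition 1 with $\eta=(\log n)^{-4}$ yields
$$
\int\phi_n\,d(G_n-G_n^*)\to0 \tag{18}
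$$
for every sequence of odd $(O(n^{1/2-\epsilon}),O(\log^3n))$-admissible functions.

The linear span of finite products of bumps is an algebra that separates points and vanishes nowhere. It is dense in $C_0(\mathbb R^d)$ by the Stone–Weierstrass theorem. Applying (18) to the odd parts of its elements gives $G-\check G=G_\infty-\check G_\infty$.

Now fix a colliding pair. Let $x_n$ attain $\Delta_n=\rho(\beta_{a,n},-\beta_{b,n})$, and put
$$
\tau_n=\min\{(1-2\epsilon)\pi^{-1}\log n,\ \pi/\Delta_n\},\qquad W_n=\cos(\tau_n\lambda_{x_n}+\alpha_n).
$$
Choose the phase $\alpha_n$ so that
$$
w_{a,n}W_n(\beta_{a,n})-w_{b,n}W_n(-\beta_{b,n})=|w_{a,n}e^{i\tau_n\Delta_n}-w_{b,n}|.
$$
For a fixed integer $j\ge1$, (18) applies to $\phi_n(\beta)=(\psi_{\beta_a}^jW_n)(\beta)-(\psi_{\beta_a}^jW_n)(-\beta)$.

Among the atoms of $G_n^*$ and their reflections, only $\beta_{a,n}$ and $-\beta_{b,n}$ converge to $\beta_a$. Moreover, $\psi_{\beta_a}^j\to0$ away from $\beta_a$ as $j\to\infty$. With $\theta^\epsilon=\min\{(1-2\epsilon)t_{ab}/\pi,\pi\}$, it follows that
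$$
\liminf_n\int\phi_n\,dG_n^*\ge|w_ae^{i\theta^\epsilon}-w_b|-o_j(1).
$$
On the other hand,
$$
\limsup_n\int\phi_n\,dG_n\le\int\{\psi_{\beta_a}^j(\beta)+\psi_{\beta_a}^j(-\beta)\}\,dG=G(\{\beta_a\})+G(\{\beta_b\})+o_j(1).
$$
Letting $j\to\infty$ and then $\epsilon\to0$ gives (7). ∎

## E Proof of Theorem 3

Random bounds in this appendix hold with probability tending to one. The $o(1)$ terms in exponents are deterministic. Write $p^*=p_{G_n^*}$, $\widehat p=p_{\widehat G}$ and $e_n=\widehat p-p^*$.

### E.1 Preliminaries

We use two results of LZB.

* For bounded design and $G^*\in\mathcal P(\mathcal B_r)$, with probability at least $1-1/n$,
$$
\|p_{\widehat G_r}-p^*\|^2\le C(1+r)^d\log^{d+1}\{n(1+r)\}/n
$$
(their Appendix C.2).
* For $R\ge1$ and $0<\eta\le1$, the sigmoid is within $\eta$ on $[-R,R]$ of a polynomial of degree at most $CR\log(CR/\eta)$ (their Appendix A.2).

By the second result, every $q_\nu$ with $\nu$ supported in $\mathcal B_{r_n}$ and $\|\nu\|_{\rm TV}\le3$ is within $n^{-2}$ on $\mathcal X$ of a polynomial of degree at most $l_n=n^{o(1)}$.

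A polynomial $Q$ of degree at most $l\ge1$ satisfies $\|\nabla Q\|_\infty\le Cl^2\|Q\|_\infty$ on the convex body $\mathcal X$ (Wilhelmsen, 1974). It therefore has modulus at least $\|Q\|_\infty/2$ on a subset of $\mathcal X$ of volume $cl^{-2d}$, and $\|Q\|_\infty\le Cl^d\|Q\|$. For the measures $\nu$ above, this gives
$$
\|q_\nu\|_\infty\le n^{o(1)}(\|q_\nu\|+n^{-2}). \tag{19}
$$
Combining (19) with the first result of LZB, we obtain
$$
\|e_n\|_\infty\le n^{-1/2+o(1)}. \tag{20}
$$

Define the scores $Z_i=Y_i/p^*(X_i)-(1-Y_i)/(1-p^*(X_i))$, and define $\widehat Z_i$ likewise with $\widehat p$. The $Z_i$ are bounded. Given $X_i$, they have mean zero and variance $1/\{p^*(1-p^*)\}(X_i)$. Set
$$
\langle f,f'\rangle_*=\int\frac{ff'}{p^*(1-p^*)}\,dP_X,\qquad
g(\beta)=\sum_{i=1}^n\widehat Z_ik_\beta(X_i),\qquad\Lambda=\max_{\mathcal B_{r_n}}g.
$$
The norm $\|\cdot\|_*$ is uniformly equivalent to $\|\cdot\|$. First-order optimality in (2) gives $g\le\int g\,d\widehat G$ on $\mathcal B_{r_n}$. Since $g$ is continuous and odd,
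$$
g=\Lambda\text{ on }\operatorname{supp}\widehat G,\qquad|g|\le\Lambda\text{ on }\mathcal B_{r_n}. \tag{21}
$$

### E.2 A lower bound on the potential

**Lemma 3.** *For each fixed $\epsilon\in(0,1/4)$, $\Lambda\ge n^{-\epsilon-o(1)}$.*

*Proof. Step 1: A thin direction.* Choose $\beta^\circ$ with $\rho(\beta^\circ,-\beta^\circ)=\pi^2/\{(1+2\epsilon)\log n\}$. Apply the constructions of Appendix C to the auxiliary distribution $\delta_{\beta^\circ}$, with $r=r_n$. They give a certificate $\phi_1$, which is $(Cn^{1/2+\epsilon},C\log^3n)$-admissible, and a competitor $G$.

Put $\nu=\delta_{\beta^\circ}-G$. By (16), (17) and $\operatorname{sech}L_{r_n}\to0$,
$$
\|q_\nu\|_*\le n^{-1/2-\epsilon+o(1)},\qquad
\int\phi_1\,d\nu=\int(1-\phi_1)\,dG\ge2b_n,\qquad b_n:=c/\log^2n .
$$
Let $\xi$ minimize $\|q_{\nu-\xi}\|_*$ over signed measures on $\mathcal B_{r_n}$ with $\|\xi\|_{\rm TV}\le b_n$. A minimizer exists by weak compactness. Write $\nu'=\nu-\xi$, so that $\|\nu'\|_{\rm TV}\le3$ and $\int\phi_1\,d\nu'\ge b_n$. Proposition 1 with $\eta=(\log n)^{-6}$ gives
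$$
\|q_{\nu'}\|_*\ge n^{-1/2-\epsilon-o(1)}. \tag{22}
$$

Define the deterministic function $u=q_{\nu'}/\|q_{\nu'}\|_*$. By (19) and (22), $\|u\|_\infty\le n^{o(1)}$. The optimality of $\xi$, tested in the directions of $\pm b_n\delta_\beta$, gives
$$
b_n|\langle u,k_\beta\rangle_*|\le\langle u,q_\xi\rangle_*=\langle u,q_\nu\rangle_*-\|q_{\nu'}\|_*\le\|q_\nu\|_*,\qquad\beta\in\mathcal B_{r_n}.
$$
Since $e_n=\frac12q_{\widehat G-G_n^*}$, we conclude that
$$
|\langle u,e_n\rangle_*|\le n^{-1/2-\epsilon+o(1)}. \tag{23}
$$

*Step 2: The noise in this direction is not fitted.* Taylor's formula and (20) give $\widehat Z_i=Z_i-Z_i^2e_n(X_i)+O(n^{-1+o(1)})$. With $P_n$ and $P$ the empirical and true laws of one observation,
$$
\sum_i\widehat Z_iu(X_i)=\sum_iZ_iu(X_i)-n\langle u,e_n\rangle_*-n(P_n-P)(Z^2ue_n)+O(n^{o(1)}).
$$
The second term is $O(n^{1/2-\epsilon+o(1)})$ by (23).

For the third term, let $Q_1,\dots,Q_J$ be an $L_2(P_X)$-orthonormal basis of the polynomials of degree at most $l_n$, so that $J=n^{o(1)}$. Then
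$$
\mathbb E\sum_{j\le J}\{(P_n-P)(Z^2uQ_j)\}^2\le CJ\|u\|_\infty^2/n\le n^{-1+o(1)}.
$$
The function $e_n$ is within $n^{-2}$ of such a polynomial, whose norm is at most $n^{-1/2+o(1)}$. Markov's inequality and Cauchy–Schwarz show that the third term is $O(n^{o(1)})$.

Finally, $n^{-1/2}\sum_iZ_iu(X_i)\Rightarrow N(0,1)$ by Lindeberg's theorem, because $\|u\|_*=1$ and $\|u\|_\infty=o(\sqrt n)$. Hence $|\sum_i\widehat Z_iu(X_i)|\ge\sqrt n/\log n$. By (21) and (22),
$$
3\Lambda\ge\Big|\int g\,d\nu'\Big|=\|q_{\nu'}\|_*\Big|\sum_i\widehat Z_iu(X_i)\Big|\ge n^{-\epsilon-o(1)}.\qquad∎
$$

### E.3 Proof of (i)

Since $t<\pi^2$, we can fix $s\in(1/\pi,\pi/t)$. Then fix $y\in[1,\pi/2)$, $L<\infty$ and $\epsilon\in(0,1/4)$ such that
$$
sy(1-\operatorname{sech}L)>1/2+\epsilon. \tag{24}
$$
Constants below may depend on these choices and on $R$.

Let $C_y$ be the bound in Lemma 1(b), and put
$$
\Omega_n=\{\zeta\in\mathbb C^d:|\zeta|\le n^2,\ \|k_\zeta\|_\infty\le C_y\}.
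$$
If $\zeta,\zeta'\in\Omega_n$ and $|\zeta-\zeta'|\le1/n$, the identity $\tanh a-\tanh b=(1-\tanh a\tanh b)\tanh(a-b)$ gives $\|k_\zeta-k_{\zeta'}\|_\infty\le C/n$. A maximal $1/n$-separated subset of $\Omega_n$ has at most $n^C$ points. Hoeffding's inequality and a union bound therefore give $\sup_{\Omega_n}|\sum_iZ_ik_\zeta(X_i)|\le C\sqrt{n\log n}$. By (20),
$$
\sup_{\Omega_n}|g|\le n^{1/2+o(1)}. \tag{25}
$$

Work on the event where (20), (25) and Lemma 3 hold. Suppose that $\beta,\beta'\in\operatorname{supp}\widehat G\cap\mathcal B_R$ satisfy $\Delta:=\rho(\beta,-\beta')\le t/\log n$. Then $\Delta>0$, since $g(\beta)=\Lambda>0$ and $g(-\beta')=-\Lambda$. Let $\gamma$ be the curve of Lemma 1 for $(\beta,-\beta')$, and set
$$
F(z)=\Lambda^{-1}g(\gamma(z))\operatorname{sech}^2(z/2),\qquad|\Im z|\le y .
$$
If $|\Re z|\le\log n$, then $\gamma(z)\in\Omega_n$ for large $n$, and (25) applies. Otherwise we combine $|g(\gamma(z))|\le Cn$ with (8). In both cases $|F(z)|\le n^{1/2+\epsilon+o(1)}$.

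Since $r_n\to\infty$, we have $\gamma([-L,L])\subseteq\mathcal B_{r_n}$ for large $n$. By (21), $|F|\le1$ on $[-L,L]$ and $F(\pm\Delta/2)=\pm\operatorname{sech}^2(\Delta/4)$. Apply Lemma 2 with $w=w'=1/2$ and $\tau=s\log n$, so that $\theta\le st<\pi$. By (24),
$$
\operatorname{sech}^2(\Delta/4)\le\sin(st/2)+o(1),
$$
uniformly in $\beta,\beta'$. The left side tends to one and $\sin(st/2)<1$. This contradiction proves (i).

### E.4 Proof of (ii) and (iii)

In case (ii), Theorem 1 gives $c_\infty(G_n^*)\ge n^{-\pi^2/(2t)-o(1)}$. The claim follows from (5) and (20).

In case (iii), choose $t'\in(t,\pi^2)$ and atoms $\beta_a,\beta_b$ attaining $\Delta(G_n^*)$. Suppose that $\widehat G$ has support points $\beta,\beta'$ within $c/\log n$ of these atoms. For small $c$ and large $n$, we then have $\rho(\beta,-\beta')\le t'/\log n$. This contradicts (i) with $R=r_\beta+1$.

Hence one of the two atoms has no support point of $\widehat G$ within $c/\log n$. On the ball of this radius around it, take a smooth nonnegative function with height of order $(\log n)^{-2}$ at the center and $C^2$ norm at most one. Testing with this function gives $D(\widehat G,G_n^*)\ge c'/\log^2n$. ∎
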